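# STAR SEARCH ON A FINITE STAGE: THE EXACT VALUE OF THE BOUNDED GAME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A particle is hidden on a star with $k\ge2$ directions, at a distance between $1$ and $R$ from the origin. A randomizing searcher pays the ratio of search time to distance. We solve this game for every $k$ and $R$, obtaining the value and optimal strategies for both players from one linear delay equation. Kella showed that, against cyclic nondecreasing plans, the hider can come within $O(1/\ln R)$ of the value of the unbounded game. We show that for fixed $k$ the true gap, against all plans, is $\alpha_k/(\ln R+\gamma_k)^2+O(1/\ln^4R)$, with explicit constants. For directions of unequal lengths, the leading term of the gap depends only on the shortest length.

## 1. Introduction

A searcher stands where $k$ roads meet and must find a particle lying on one of them. He walks at unit speed and can change roads only at the junction. His loss is the time he spends divided by the distance of the particle. If he may randomize and knows nothing about that distance, the least expected loss he can guarantee is
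$$v_k=1+2\min_{r>1}\frac{r^k-1}{k(r-1)\ln r}.$$
This value was conjectured by Gal [4]. Kella [8, Theorem 4.1] proved it for plans that visit the directions cyclically with nondecreasing steps. His hider uses only a bounded range of distances. When that range is scaled to $[1,R]$, his lower bound reads
$$v_k-\frac{v_k+2k-3}{1+\ln R}.\tag{1.1}$$

We determine how far (1.1) can be improved. In Section 3 we find the exact value $V_k(R)$ of the game with distances in $[1,R]$. We construct a distribution that forces this value against every plan, cyclic or not, and a randomized plan that attains it at every location. In Section 4 we deduce that, for fixed $k$ and $R\to\infty$,
$$V_k(R)=v_k-\frac{\alpha_k}{(\ln R+\gamma_k)^2}+O\!\left(\frac1{\ln^4R}\right).$$
Thus the range that a hider needs in order to force $v_k-\epsilon$ is asymptotic to $\exp(\sqrt{\alpha_k/\epsilon}-\gamma_k)$, whereas (1.1) calls for a range exponential in $1/\epsilon$. We also find the leading term of the gap when the directions have different lengths.

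The unbounded game on the line was solved by Beck and Newman [2]. Kao, Reif and Tate [7] studied the randomized geometric plan on the star. Kao, Ma, Sipser and Yin [6] proved it optimal, using a reduction to cyclic plans due to Ma and Yin. Schuierer [10] gave another proof, which also yields a lower bound when the distance is bounded. For deterministic searchers the bounded problem was treated by Hipke, Icking, Klein and Langetepe [5] and by Bose, De Carufel and Durocher [3] on the line, and by López-Ortiz and Schuierer [9] on the star. In [9] a correction of order $1/\ln^2R$ arises from the complex roots of a linear recurrence, and Section 4 is a continuous counterpart of that analysis. We know of no earlier determination of the randomized value for a bounded range, or of its asymptotic gap, even for $k=2$. Our proofs do not rely on the earlier lower bounds.

## 2. Preliminaries

Fix $k\ge2$ and $R>1$, and put $K=\{1,\dots,k\}$. A **location** is a pair $(d,i)\in[1,R]\times K$. A **search plan** $\varphi$ is a finite or infinite sequence of steps $(t_n,i_n)$. In step $n$ the searcher walks a distance $t_n$ in direction $i_n$ and returns.

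Steps shorter than $1$, including the infinitesimal oscillations allowed in [8], find nothing, and steps longer than $R$ can be shortened. We therefore take $t_n\in[1,R]$. If $\nu$ is the first step with $i_\nu=i$ and $t_\nu\ge d$, the search time is
$$T_\varphi(d,i)=d+2\sum_{n<\nu}t_n .$$
It is infinite if there is no such step. Let
$$V_k(R)=\inf\ \sup_{(d,i)}\ \frac{ET_\varphi(d,i)}{d},\tag{2.1}$$
where the infimum is over randomized plans. For every random location $(D,I)$, averaging gives
$$\inf_\varphi\frac{ET_\varphi(D,I)}{ED}\le V_k(R),\tag{2.2}$$
where now $\varphi$ is nonrandom. The hider's mixed strategy corresponding to $(D,I)$ is its law reweighted by $D/ED$.

Unless other limits are shown, $\sum_j$ runs over $j=0,\dots,k-1$. Put
$$S(z)=\sum_je^{jz},\qquad f(z)=\frac{S(z)}{kz}.$$
On $(0,\infty)$ the function $f$ is strictly convex and tends to infinity at both ends. Let $\beta$ be its minimizer, and write
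$$\rho_*=f(\beta),\qquad \rho_0=\frac{k-1}2 .$$
Then $v_k=1+2\rho_*$. Since $e^{j\beta}>1+j\beta$ for $j\ge1$, we have
$$\rho_*>\rho_0+1/\beta.\tag{2.3}$$

For $\rho\ge\rho_0$ let $y$ be the continuous solution of
$$y(s)=\rho-\rho_0-s\quad(s\le0),\qquad k\rho\,y'(s)=-\sum_jy(s-j)\quad(s\ge0).\tag{2.4}$$
It is found by solving a linear ordinary differential equation on each of $[0,1],[1,2],\dots$ in turn. Both formulas give $y'(0)=-1$, so $u=-y'$ is continuous and satisfies
$$u(s)=1\quad(s\le0),\qquad k\rho\,u'(s)=-\sum_ju(s-j)\quad(s\ge0).\tag{2.5}$$
Derivatives at corners are taken from the right. The functions $y$ and $u$ depend continuously on $\rho$, uniformly on bounded intervals.

Let $L=L(\rho)\le\infty$ be the first zero of $y$. By (2.4), $u(s)>0$ for every real $s\le L$, and for such $s$ we set $\lambda(s)=-u'(s)/u(s)$. When $L<\infty$ we put
$$R(\rho)=1/u(L).$$

## 3. Solution of the Bounded Game

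**THEOREM 3.1:** *The map $\rho\mapsto R(\rho)$ is an increasing bijection from $(\rho_0,\rho_*)$ onto $(1,\infty)$, and*
$$V_k(R(\rho))=1+2\rho.$$
*More precisely, let $R=R(\rho)$ and define*
$$x(s)=R\,u(L-s)\quad(s\ge0),\qquad G(s)=u(s)\left(1-\frac{\lambda(s)}{\lambda(L)}\right)\quad(s\le L).\tag{3.1}$$

(i) *Let $U$ and $J$ be independent and uniform on $[0,1)$ and $K$. For $n=0,1,\dots$ take a step of length $x(n+U)$ in direction $J+n \pmod k$, stopping after $k$ steps of length $R$. This plan has expected search time $(1+2\rho)d$ at every location $(d,i)$.*

(ii) *The formula $P(D>x(s))=G(s)$, $0\le s\le L$, defines a distribution on $[1,R]$. If $I$ is uniform on $K$ and independent of $D$, then $ET_\varphi(D,I)\ge(1+2\rho)ED$ for every search plan $\varphi$.*

We use three lemmas. The first collects the required properties of the delay equation. The second reduces (ii) to an inequality for nondecreasing sequences, and the third proves that inequality.

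**LEMMA 3.1:**

(a) *$L(\rho)<\infty$ for $\rho_0\le\rho<\rho_*$, and $L(\rho_*)=\infty$.*

(b) *For $\rho_0<\rho<\rho_*$, the function $\lambda$ is strictly increasing on $[0,L]$, with $\lambda(0)=1/\rho$.*

(c) *$R(\rho)$ is continuous on $[\rho_0,\rho_*)$, equals $1$ at $\rho_0$, and tends to infinity as $\rho\uparrow\rho_*$.*

*Proof:* (a) The function $h=u/y$ is positive and continuous on $(-\infty,L)$, and
$$k\rho\,h(s)=\sum_j\exp\int_{s-j}^sh\qquad(0\le s<L).\tag{3.2}$$
Suppose that $L=\infty$. Then $y$ is positive and decreasing, so for $s\ge1/2$,
$$y(s-\tfrac12)\ge\int_{s-1/2}^su\ge\frac{y(s-1)}{2k\rho}.$$
The integrals of $h$ over intervals of length $1/2$ are therefore bounded, and $\ell=\liminf_{s\to\infty}h(s)$ is finite. By (3.2), $k\rho\ell\ge S(\ell)$. Hence $\ell>0$ and $\rho\ge f(\ell)\ge\rho_*$.

Now let $\rho=\rho_*$. By (2.3), $h<\beta$ on $(-\infty,0]$. At a first point with $h(s)=\beta$, (3.2) would give $k\rho_*\beta<S(\beta)$, which is false. Thus $y(s)\ge y(0)e^{-\beta s}$ on $[0,L)$, and $L=\infty$.

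(b) We have $\lambda=0$ on $(-\infty,0)$ and $k\rho\lambda(s)=\sum_ju(s-j)/u(s)$ on $[0,L]$. Hence $\lambda(0)=1/\rho$ and
$$k\rho\,\lambda'(s)=\sum_{j=1}^{k-1}\bigl(\lambda(s)-\lambda(s-j)\bigr)\frac{u(s-j)}{u(s)}.$$
Let $s_1\in[0,L]$ be maximal such that $\lambda$ is strictly increasing on $[0,s_1]$. Every summand is positive at $s_1$. If $s_1<L$, then by right continuity the summands remain positive just to the right of $s_1$, contradicting maximality.

(c) The zero $L$ is simple because $u(L)>0$, so $L$ and $R$ are continuous in $\rho$. At $\rho_0$ we have $L=0$ and $R=1$. By (a) and continuous dependence, $L\to\infty$ as $\rho\uparrow\rho_*$. Finally, (b) gives $\ln R=\int_0^L\lambda\ge L/\rho$. ∎

Fix $\rho\in(\rho_0,\rho_*)$ and $R=R(\rho)$ for the rest of this section. The function $x$ increases strictly from $1$ to $R$ on $[0,L]$ and equals $R$ afterwards. Its integral is $Y(s)=\int_0^sx=R\,y(L-s)$. Equations (2.4) and (2.5) become
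$$k\rho\,x(s)=\sum_jY(s+j)\quad(0\le s\le L),\qquad k\rho\,x'(s)=\sum_jx(s+j)\quad(0<s<L).\tag{3.3}$$

The function $G=u+u'/\lambda(L)$ equals $1$ on $(-\infty,0)$ and is Lipschitz on $[0,L]$. From (2.5) and its derivative,
$$k\rho\,G'(s)=-\sum_jG(s-j)\quad\text{for almost every }s\in(0,L).\tag{3.4}$$
By Lemma 3.1(b), $G(0)<1$, $G>0$ on $[0,L)$ and $G(L)=0$. By (3.4), $G$ is then strictly decreasing on $[0,L]$.

So the distribution in (ii) exists. Its tail $H(t)=P(D>t)$ is strictly decreasing on $\{0\}\cup[1,R]$, with $H(0)=1$ and $H(R)=0$.

Call a finite plan **complete** if in each direction its step lengths increase strictly and end at $R$. For such a plan let $m_n/k$ be the probability of discovery in step $n$. We call $m_n$ the **mass** of that step. Let $a_{i,n}$ be the greatest depth reached in direction $i$ during the first $n$ steps, or $0$ if it has not been visited. Then
$$ET_\varphi(D,I)=ED+\frac2kQ(\varphi),\qquad Q(\varphi)=\sum_{n<l}t_nm_l=\sum_nt_n\sum_{i\in K}H(a_{i,n}).\tag{3.5}$$

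The next lemma supplies the instance of Kella's Conjecture 4.1 that we need. Its comparison between deleting a step and lengthening it is adapted from [8, Lemma 3.1]. For a different distribution, a reduction of this kind is due to Ma and Yin; see [6, Fact 4].

**LEMMA 3.2:** *For every complete plan $\varphi$ there is a sequence $1\le t_1\le\dots\le t_N$, whose last $k$ terms equal $R$, such that*
$$Q(\varphi)\ge\sum_{n=1}^Nt_n\sum_jH(t_{n-j}),\tag{3.6}$$
*where $t_n=0$ for $n\le0$.*

*Proof:* Only finitely many complete plans use no lengths other than those of $\varphi$. Choose one that minimizes $Q$, and denote its steps by $(t_n,i_n)$ and its cost by $Q$. We show that its lengths are nondecreasing.

Suppose that $t=t_n>t'=t_{n+1}$. The directions $i=i_n$ and $i'=i_{n+1}$ are then different. Let $a$ and $a'$ be their depths before step $n$, and put
$$m=H(a')-H(t),\qquad m'=H(a')-H(t').$$
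Thus $m>m'>0$. We claim that
$$t'm<t\,m'.\tag{3.7}$$

Since $t'<R$, direction $i'$ is visited again. Let $W$ be the total length of the steps strictly between step $n+1$ and that next visit. Let $M\ge m$ be the mass not found in the first $n$ steps.

Delete step $n+1$, and call the resulting cost $Q_0$. Putting the step back advances mass $m'$ by $W$ and delays mass $M-m'$ by $t'$. By minimality,
$$Q-Q_0=t'(M-m')-m'W\le0.$$

Alternatively, put the step back with length $t$, and remove any later steps that become useless. This advances mass $m$ by at least $W$ and delays mass $M-m$ by at most $t$. Call the resulting cost $Q_1$. If (3.7) fails, then $t/m\le t'/m'$, and
$$Q_1-Q_0\le m\left[\frac tm(M-m)-W\right]<m\left[\frac{t'}{m'}(M-m')-W\right]=\frac m{m'}(Q-Q_0)\le Q-Q_0 .$$
This contradicts minimality and proves (3.7).

If $a\ge a'$, interchange steps $n$ and $n+1$. The cost changes by
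$$t'\bigl(H(a)-H(t)\bigr)-tm'\le t'm-tm'<0.$$
If $a<a'$, replace the two steps by $(t',i),(t,i')$, and exchange the names $i$ and $i'$ in all later steps. The plan remains complete. The total length and total mass of the two steps are unchanged, as are the lengths and masses of all other steps. The cost therefore changes by $t'm-tm'<0$. Both cases contradict minimality.

Hence the lengths are nondecreasing, and the last $k$ equal $R$. The $k$ depths $a_{i,n}$ are terms of $(t_l)_{l\le n}$ with distinct indices, where unvisited directions are given distinct nonpositive indices. Therefore $\sum_iH(a_{i,n})\ge\sum_jH(t_{n-j})$, and (3.5) gives (3.6). ∎

We now bound each term of (3.6) by a sum of two functions of one variable, chosen so that the total telescopes. This is a discrete form of the classical argument that a field of extremals consists of minimizers; compare Bangert [1].

**LEMMA 3.3:** *There is a number $Q_*$ such that the right side of (3.6) is at least $Q_*$ for every sequence as in Lemma 3.2, and every realization of the plan in Theorem 3.1(i) has cost exactly $Q_*$.*

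*Proof:* For $1\le j\le k-1$, $a\in[0,L+j]$ and $b\in[0,L]$, define
$$A_j(a)=1+\int_0^aG(s-j)\,x'(s)\,ds,\qquad B_j(b)=x(b+j)G(b)-A_j(b+j).$$
Since $x$ is nondecreasing and $G$ is nonincreasing,
$$x(a)G(b)-A_j(a)-B_j(b)=\int_{b+j}^a\bigl(G(b)-G(s-j)\bigr)x'(s)\,ds\ge0,\tag{3.8}$$
whichever limit of integration is larger. Equality holds if $x(a)=x(b+j)$. Since $G\le1$, we also have
$$x(a)\ge A_j(a),\quad\text{with equality if }a\le j.\tag{3.9}$$

On $[0,L]$ consider the Lipschitz function
$$\Theta=xG+\sum_{j=1}^{k-1}(A_j+B_j).$$
Almost everywhere $B_j'(s)=x(s+j)G'(s)$, so (3.3) and (3.4) give
$$\Theta'(s)=x'(s)\sum_jG(s-j)+G'(s)\sum_jx(s+j)=0.$$
Moreover $G(L)=0$ and $B_j(L)=-A_j(L+j)=-A_j(L)$, so $\Theta(L)=0$. Thus $\Theta$ vanishes on $[0,L]$.

For $1\le n\le N$ write $t_n=x(s_n)$ with $s_n\in[0,L]$. For $j\ge1$, bound $t_nH(t_{n-j})$ by (3.8) if $n>j$ and by (3.9) if $n\le j$. Since the last $k$ of the $s_n$ equal $L$, we obtain
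$$\sum_{n=1}^Nt_n\sum_jH(t_{n-j})\ \ge\ \sum_{n=1}^N\Theta(s_n)-\sum_{j=1}^{k-1}jB_j(L)=\sum_{j=1}^{k-1}jA_j(L)=:Q_*.$$

A realization of the plan in (i), with its steps numbered from $1$, has $s_n=\min(n-1+U,L)$. It is complete and cyclic, so its cost equals the left side of the last display. For $n>j$ it satisfies $x(s_n)=x(s_{n-j}+j)$, and for $n\le j$ it satisfies $s_n\le j$. Every inequality used is therefore an equality. ∎

*Proof of Theorem 3.1:* Let $d=x(s)$ with $0\le s\le L$, and let $\nu$ be the first $n\ge0$ with $n+U\ge s$. The plan in (i) finds $(d,i)$ in step $\nu+j$, where $j$ is uniform on $\{0,\dots,k-1\}$ and independent of $U$. The earlier steps are exactly those with $n+U<s+j$. Given $j$, their expected total length is $Y(s+j)$. Hence, by (3.3),
$$ET_\varphi(d,i)=d+\frac2k\sum_jY(s+j)=(1+2\rho)d.\tag{3.10}$$
This proves (i).

Average (3.10) over $(D,I)$. By (3.5) and Lemma 3.3,
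$$ED+\frac2kQ_*=(1+2\rho)ED.$$
Lemmas 3.2 and 3.3 now give (ii) for complete plans.

Let $\varphi$ be any plan with finite expected search time. Keep its first $N$ steps, append a step of length $R$ in each direction, and delete useless steps. The resulting plan is complete. Its expected search time exceeds that of $\varphi$ by at most $2kR$ times the probability that the first $N$ steps fail. This probability tends to zero, so (ii) holds for $\varphi$.

By (i), (ii) and (2.2), $V_k(R(\rho))=1+2\rho$. Since $V_k$ is nondecreasing, $R(\rho)$ is strictly increasing. It is onto by Lemma 3.1(c). ∎

*Remarks and Special Cases:*

1. For $k=2$ and $0\le s\le1$, equation (2.4) gives $y(s)=s-3\rho-\frac12+4\rho e^{-s/(2\rho)}$. Solving $y(L)=0$ and $u(L)=1/R$ yields $L\le1$ whenever $R\le3$. Thus
$$V_2(R)=1+\left(\frac2R-1+2\ln\frac{2R}{R+1}\right)^{-1},\qquad1<R\le3.$$
For example, $V_2(2)=1+1/(2\ln\frac43)\approx2.738$.

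2. The distribution in (ii) has an atom at the near end of the range and none at the far end. For the distribution used in [8, Theorem 4.1] the reverse is true.

3. Section 3 of [8] gives conditions under which it is optimal to exhaust the directions one at a time. Such plans never solve the present game. Any mixture of them has ratio at least $1+(k-1)R$ at some location with $d=1$. On the other hand, (3.3) at $s=0$ gives $\rho=k^{-1}\sum_jY(j)<(k-1)R/2$.

## 4. On the Approach to Gal's Value

In this section $k$ is fixed, and implied constants may depend on it. Define
$$\alpha_k=\frac{\pi^2\beta S''(\beta)}k,\qquad\gamma_k=2+\frac{\beta S'''(\beta)}{3S''(\beta)}+\ln\frac{2k}{\beta^2S''(\beta)}.$$

**THEOREM 4.1:** *As $R\to\infty$,*
$$V_k(R)=v_k-\frac{\alpha_k}{(\ln R+\gamma_k)^2}+O\!\left(\frac1{\ln^4R}\right).$$

For $\rho$ just below $\rho_*$, we shall see that $y$ is close to a damped sine wave of long period. This locates its first zero. Put
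$$\kappa=\frac2{\beta^3f''(\beta)},\qquad\sigma=\frac3\beta+\frac{f'''(\beta)}{3f''(\beta)}.$$
Differentiating $kzf(z)=S(z)$ and using $f'(\beta)=0$ gives
$$f''(\beta)=\frac{S''(\beta)}{k\beta},\qquad\frac{f'''(\beta)}{f''(\beta)}=\frac{S'''(\beta)}{S''(\beta)}-\frac3\beta.$$
Consequently,
$$\alpha_k=\pi^2\beta^2f''(\beta),\qquad\gamma_k=\beta\sigma+\ln\kappa.\tag{4.1}$$

**LEMMA 4.1:** *There are constants $\xi>\beta$ and $C$ such that, for all sufficiently small $\delta=\rho_*-\rho>0$ and all $s\ge0$,*
$$y(s)=\kappa_\rho\,e^{-ps}\,\frac{\sin\bigl(q(s+\sigma_\rho)\bigr)}q+\mathcal E(s),\qquad|\mathcal E(s)|+|\mathcal E'(s)|\le Ce^{-\xi s}.\tag{4.2}$$
*Here $q>0$, and*
$$2\delta=f''(\beta)q^2\bigl(1+O(q^2)\bigr),\quad p=\beta+O(q^2),\quad\kappa_\rho=\kappa+O(q),\quad\sigma_\rho=\sigma+O(q).$$

*Proof:* Let $\Delta(z)=S(z)-k\rho z$. We begin by locating its zeros.

For $\rho=\rho_*$ the only real zero is the double zero $\beta$, and $S'(\beta)=k\rho_*$. A nonreal zero with $\operatorname{Re}z\le\beta$ would satisfy
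$$k\rho_*|\operatorname{Im}z|=|\operatorname{Im}S(z)|<\sum_jje^{j\beta}\,|\operatorname{Im}z|=k\rho_*|\operatorname{Im}z|,$$
which is impossible.

The function $S$ is bounded on $\operatorname{Re}z\le\beta+1$. In that half-plane, therefore, $|\Delta(z)|\ge|z|/2$ outside a bounded set independent of $\rho\ge\rho_0$. We may thus choose $\xi\in(\beta,\beta+1)$ so that, for $\rho=\rho_*$, the only zero with $\operatorname{Re}z\le\xi$ is $\beta$. By Rouché's theorem, for small $\delta$ there are exactly two zeros with $\operatorname{Re}z\le\xi$, both near $\beta$. Also $|\Delta(z)|\ge c|z|$ on $\operatorname{Re}z=\xi$, with $c>0$ independent of $\delta$.

Near $\beta$ write $f-\rho_*=\psi^2$, where $\psi$ is analytic and real on the real axis, with $\psi'(\beta)=\sqrt{f''(\beta)/2}$. The two zeros are
$$z_\pm=\psi^{-1}(\pm i\sqrt\delta)=p\pm iq.$$
The power series of $\psi^{-1}$ has real coefficients, which gives the stated estimates for $\delta$ and $p$.

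Expanding the equation $\operatorname{Im}f(z_+)=0$ gives the sharper estimate
$$p-\beta=\frac{f'''(\beta)}{6f''(\beta)}q^2+O(q^3).$$
Substituting this in the Taylor series of $z^3f'(z)$, we get
$$z_+^3f'(z_+)=iq\,\beta^3f''(\beta)\bigl(1+i\sigma q+O(q^2)\bigr).$$
We may therefore write
$$\frac1{z_+^3f'(z_+)}=\frac{\kappa_\rho e^{-iq\sigma_\rho}}{2iq},\tag{4.3}$$
with real $\kappa_\rho$ and $\sigma_\rho$ as in the statement.

Now let $g(s)=y(s)-(\rho-\rho_0-s)$. This function vanishes for $s\le0$ and satisfies
$$k\rho\,g'(s)+\sum_jg(s-j)=ks\qquad(s\ge0).$$
By Gronwall's inequality it grows at most exponentially. For sufficiently negative $\operatorname{Re}z$ we therefore have
$$\int_0^\infty e^{zs}g(s)\,ds=\frac k{z^2\Delta(z)}.$$

Invert this transform and move the line of integration to $\operatorname{Re}z=\xi$. The move is justified because the integrand is $O(|z|^{-3})$ in the strip. We obtain
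$$g(s)=-\sum_{z\in\{0,z_+,z_-\}}\operatorname{Res}\frac{ke^{-zs}}{z^2\Delta(z)}+\mathcal E(s),\qquad\mathcal E(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\xi}\frac{ke^{-zs}}{z^2\Delta(z)}\,dz.$$
The bound $|\Delta(z)|\ge c|z|$ gives the required estimates for $\mathcal E$ and $\mathcal E'$. The residue at $0$ is $\rho-\rho_0-s$, and $\Delta'(z_\pm)=kz_\pm f'(z_\pm)$. Hence
$$y(s)=-2\operatorname{Re}\frac{e^{-z_+s}}{z_+^3f'(z_+)}+\mathcal E(s),$$
and (4.3) turns this into (4.2). ∎

*Proof of Theorem 4.1:* By Theorem 3.1, $R\to\infty$ corresponds to $q\to0$. Put $s_1=\pi/q-\sigma_\rho$. Choose a constant $s_0$ such that, for all small $q$, we have $s_0+\sigma_\rho\ge1$ and $e^{ps}|\mathcal E(s)|<\kappa_\rho/4$ for $s\ge s_0$.

By Lemma 3.1(a) and continuous dependence, $y>0$ on $[0,s_0]$ for small $q$. The quotient $\sin(q(s+\sigma_\rho))/q$ is at least $1/2$ on $[s_0,s_1-1]$, and it is at most $-1/2$ at $s_1+1$. Therefore $|L-s_1|<1$.

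The equation $y(L)=0$ now shows that $L-s_1=O(e^{-(\xi-p)L})$, which is $O(q)$. Differentiating (4.2) gives
$$u(L)=\kappa_\rho e^{-pL}\bigl(1+O(q)\bigr).$$
It follows that
$$\ln R=pL-\ln\kappa+O(q)=\frac{\pi\beta}q-\gamma_k+O(q).\tag{4.4}$$
Finally, $v_k-V_k(R)=2\delta=f''(\beta)q^2(1+O(q^2))$. Eliminating $q$ by (4.4) and using (4.1) proves the theorem. ∎

We can now give the best possible range in Kella's Theorem 4.1.

**COROLLARY 4.1:** *Let $R_k(\epsilon)$ be the least $R$ for which some distribution on $[1,R]\times K$ satisfies $ET_\varphi(D,I)\ge(v_k-\epsilon)ED$ for all plans $\varphi$. As $\epsilon\downarrow0$,*
$$R_k(\epsilon)=\bigl(1+O(\sqrt\epsilon)\bigr)\exp\left(\sqrt{\alpha_k/\epsilon}-\gamma_k\right).$$
*The same holds if the inequality is required only of cyclic nondecreasing plans with an arbitrary initial direction.*

*Proof:* The plan in Theorem 3.1(i) is a mixture of cyclic nondecreasing plans. In both cases, therefore, $R_k(\epsilon)=R(\rho_*-\epsilon/2)$. Apply (4.4) with $2\delta=\epsilon$. ∎

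*Remark:* On the line, $\alpha_2=\pi^2v_2/2\approx22.656$ and $\gamma_2\approx2.043$. Kella [8, Lemma 4.1] proved that $k(e^\beta-1)\to a$ as $k\to\infty$, where $a\approx1.5936$ is the positive solution of $a=2(1-e^{-a})$. Passing to Riemann sums gives
$$\frac{\alpha_k}k\longrightarrow\pi^2a\int_0^1\theta^2e^{a\theta}\,d\theta\approx18.09 .$$

We close with directions of unequal lengths. Suppose that a particle in direction $i$ must satisfy $1\le d\le b_i$, where some of the $b_i$ may be infinite. Define $V(b_1,\dots,b_k)$ as in (2.1). To leading order, a bound on one direction is worth as much to the searcher as the same bound on all of them.

**THEOREM 4.2:** *There is a constant $\Lambda$, depending only on $k$, such that*
$$V_k(b)\le V(b_1,\dots,b_k)\le V_k(\Lambda b)$$
*whenever $b=\min_ib_i$ is finite and sufficiently large. In particular, uniformly in the other lengths,*
$$V(b_1,\dots,b_k)=v_k-\frac{\alpha_k}{\ln^2b}+O\!\left(\frac1{\ln^3b}\right).$$

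*Proof:* The first inequality follows by restricting the hider to $[1,b]$. For the second, assume that $b_1=b$, and fix $\eta\in(0,1)$ so small that
$$\rho_1:=\rho_*\frac{1+\eta}{1-\eta}-e^{-k\beta}\,\frac{1-\eta}{1+\eta}<\rho_*.$$

Let $y_*$ and $u_*$ be the functions $y$ and $u$ for $\rho=\rho_*$. Letting $q\to0$ in (4.2) and its derivative gives
$$y_*(s)\sim\kappa se^{-\beta s},\qquad u_*(s)\sim\beta\kappa se^{-\beta s}\qquad(s\to\infty).$$
We can therefore fix $M>0$ such that, for $\rho=\rho_*$ and $-3k\le\theta\le0$, both
$$\frac{u(M-\theta)}{u(M)e^{\beta\theta}}\quad\text{and}\quad\frac{\beta\,y(M-\theta)}{u(M)e^{\beta\theta}}\quad\text{lie in }(1-\eta,1+\eta).\tag{4.5}$$

Put $\Lambda=2/u_*(M+3k)$, and choose $\rho$ with $R(\rho)=\Lambda b$. For large $b$ this $\rho$ is close to $\rho_*$. Hence (4.5) still holds, and
$$\rho>\rho_1,\qquad L>M+3k,\qquad\Lambda\,u(M+3k)\ge1.$$
With $\tau=L-M$, the last inequality says that $x(\tau-3k)\ge b$.

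Define $\tilde x=x$ on $[0,\tau]$ and $\tilde x(s)=x(\tau)e^{\beta(s-\tau)}$ for $s>\tau$, and let $\tilde Y(s)=\int_0^s\tilde x$. By (4.5), for every $s\ge\tau-3k$, both $\tilde x(s)$ and $\beta\tilde Y(s)$ lie between $1-\eta$ and $1+\eta$ times $x(\tau)e^{\beta(s-\tau)}$.

Use the plan of Theorem 3.1(i) with $\tilde x$ in place of $x$, without stopping. Shorten any step that overshoots its direction, and omit every step in direction $1$ with $n+U\ge\tau-2k$. Direction $1$ is already exhausted by its step with $n+U\in[\tau-3k,\tau-2k)$, so these changes delay no discovery. Before the changes, the expected time to a location at distance $d=\tilde x(s)$ is, as in (3.10),
$$d+\frac2k\sum_j\tilde Y(s+j).$$

If $s\le\tau-k$, this equals $(1+2\rho)d$. If $s>\tau-k$, the location is not in direction $1$. The step in direction $1$ with $n+U\in[s-k,s)$ precedes discovery and has been omitted, saving at least $2\tilde x(s-k)$. The expected time is then at most
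$$d+\frac2k\sum_j\tilde Y(s+j)-2\tilde x(s-k)\le(1+2\rho_1)d<(1+2\rho)d.$$
Thus $V(b_1,\dots,b_k)\le1+2\rho=V_k(\Lambda b)$. The asymptotic formula follows from Theorem 4.1. ∎
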